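# Does Acceleration for MCMC Need a Lipschitz Hessian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analogy between the underdamped Langevin algorithm and Nesterov's method rests on a Lyapunov functional that adds a Fisher information to the KL divergence. Its discrete-time analysis assumes a Lipschitz Hessian. We determine how much of this assumption is needed. For log-Sobolev targets with a bounded, $\alpha$-Hölder Hessian, the worst-case bias of the functional at step size $h$ has order $d\,h^{\min\{1+3\alpha,\,2\}}$, up to logarithms at $\alpha=1/3$. The functional therefore converges at the accelerated rate if and only if $\alpha\ge1/3$. The position marginal needs no such regularity: with only a bounded Hessian, it reaches Fisher information $\epsilon$ in $\widetilde O(\sqrt{d/\epsilon})$ steps. The overdamped algorithm with a small constant step size needs $\widetilde\Omega(d/\epsilon)$.

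## 1 Introduction

Progress in optimization is measured by the objective or by its gradient. When sampling is viewed as optimization over probability measures, these become the Kullback–Leibler (KL) divergence and the relative Fisher information. The second is the finer criterion, because it compares the derivatives of two densities.

Ma et al. [12] interpreted the underdamped Langevin algorithm [6] as accelerated gradient descent for the KL divergence. Their Lyapunov functional $\mathcal L$, modeled on hypocoercivity theory [15], contains both criteria. They gave a rate of $\sqrt{d/\epsilon}$ for potentials whose Hessian is Lipschitz in Frobenius norm, and suggested in a footnote that this condition comes from the choice of $\mathcal L$. Later work removed the condition for total variation, KL and Rényi divergences by arguments that bypass $\mathcal L$ [18, 11, 1]. Work that retains such a functional assumes three or four bounded derivatives [4].

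The gradient criterion is less well understood. Fisher information guarantees are known for averaged overdamped iterates [2] and for proximal samplers [17, 7]. They do not cover the iterates of the underdamped algorithm. The question has gained interest from a result of Pedrotti and Whalley (see [5, Section 1.2]): for strongly log-concave targets, the overdamped algorithm already matches the underdamped one in its Wasserstein dependence on dimension and accuracy.

We therefore ask: how smooth must the Hessian be for $\mathcal L$ itself to converge at the accelerated rate? And does the sample returned by the algorithm need that smoothness?

We show that $\mathcal L$ needs exactly one third of a derivative of the Hessian, and that the sample needs none. The table gives the worst-case number of steps needed to reach and maintain accuracy $\epsilon$. It refers to a small constant step size and fixed condition number, and omits logarithms.

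| Algorithm and criterion | Hessian | Steps |
|---|---|---|
| Underdamped, $\mathcal L$ | $\alpha$-Hölder, $0\le\alpha<1/3$ | $\Theta\big((d/\epsilon)^{1/(1+3\alpha)}\big)$ |
| Underdamped, $\mathcal L$ | $\alpha$-Hölder, $\alpha\ge1/3$ | $\Theta(\sqrt{d/\epsilon})$ |
| Underdamped, Fisher information of the position | bounded | $\Theta(\sqrt{d/\epsilon})$ |
| Overdamped, Fisher information | bounded | $\Omega(d/\epsilon)$ |

Theorems 1 and 2 give the formal statements. The proofs combine hypoelliptic smoothing [10, 9] with a dimension-free form of velocity averaging [8]. The burn-in argument follows the Girsanov and Rényi approach of [18]. Gaussian divergence estimates and oscillating targets are also used in [5], to study the Wasserstein bias of midpoint methods.

## 2 Preliminaries

### 2.1 Problem setting

The target is $\pi^x\propto e^{-U}$ on $\mathbb R^d$. Write $z=(x,v)$, $\pi=\pi^x\otimes\mathcal N(0,I)$ and $H=\nabla^2U$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. For a law $p=f\pi$, put $\mathcal I(p)=\mathbb E_p|\nabla\ln f|^2$. For a law on $\mathbb R^d$, define $\mathcal I$ in the same way relative to $\pi^x$.

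We use the following conditions.

- **A1.** For some $\kappa\ge1$ and all laws $\nu$, $\mathrm{KL}(\nu\|\pi^x)\le\kappa\,\mathcal I(\nu)$.
- **A2.** $U\in C^2$ and $\|H\|_{\rm op}\le1/2$.
- **A3.** For some $\alpha\in[0,1]$, $|H(x)-H(y)|\le M\,d^{(1-\alpha)/2}|x-y|^\alpha$ for all $x,y$.

Condition A3 with $\alpha=0$ and $M=1$ follows from A2. With $\alpha=1$ it is the assumption of [12]. The factor $d^{(1-\alpha)/2}$ makes $M$ independent of $d$ for product targets.

The algorithm is the exactly solvable equation
$$dX_\tau=V_\tau\,d\tau,\qquad dV_\tau=-2V_\tau\,d\tau-\nabla U(X_{kh})\,d\tau+2\,dB_\tau,\qquad \tau\in[kh,(k+1)h].\tag{1}$$
This is the algorithm of [12] after setting $(x,v)=\sqrt{2L_G}\,(\theta,r)$ and multiplying time by $2L_G$. In their notation, $\kappa=L_G/\rho$.

Let $p_\tau=f_\tau\pi$ be the law of $Z_\tau=(X_\tau,V_\tau)$, and let $p^x_\tau$ be its position marginal. We assume that $R_0=\ln\|f_0\|_{L^2(\pi)}$ is finite. The *standard initialization* is $\mathcal N(0,2I)\otimes\mathcal N(0,I)$. If $U(0)=0$ and $\nabla U(0)=0$, it satisfies $f_0\le\int e^{-U}$. Hence $R_0=O(d)$ under the normalization assumption of [12].

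### 2.2 Fisher information and the Lyapunov functional

In these units the functional of [12] is
$$\mathcal L[p]=\mathrm{KL}(p\|\pi)+\mathbb E_p\langle\nabla\ln f,S\nabla\ln f\rangle,\qquad S=\begin{pmatrix}\frac12I&I\\ I&4I\end{pmatrix}.$$
Since $\frac15I\preceq S\preceq5I$,
$$\tfrac15\mathcal I(p)\le\mathcal L[p]\le\|f-1\|_{L^2(\pi)}^2+5\,\mathcal I(p).\tag{2}$$

We write $\|\cdot\|_q$ for the $L^q(\pi)$ norm and $\Pi$ for averaging over $v\sim\mathcal N(0,I)$. The adjoint of $\nabla_v$ is $\nabla_v^*J=v\cdot J-\nabla_v\cdot J$. Throughout, $0<h\le1$ and
$$\delta=h\sqrt d,\qquad\ell=\ln(e/h).$$
The symbol $\lesssim$ hides constants that depend only on integrability exponents. Finitely many exponents occur, so the final constants are universal.

## 3 The Algorithm as a Perturbation of the Diffusion

### 3.1 Smoothing by the continuous dynamics

Replacing $X_{kh}$ by $X_\tau$ in (1) gives the underdamped diffusion. Its densities relative to $\pi$ evolve by the Markov semigroup $P_s$ with generator
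$$\mathsf L=-v\cdot\nabla_x+\nabla U\cdot\nabla_v-2\nabla_v^*\nabla_v.$$
Put $c_t=e^{-2t}$ and $a_t=(1-c_t)/2$, and define
$$Y_t=\nabla_v+a_t\nabla_x,\qquad N_{t,q}(F)=\|F\|_q+\|\nabla_vF\|_q+t\|\nabla_xF\|_q.$$
The field $Y_t$ is the damped version of the Galilean field $\nabla_v+t\nabla_x$. For $t\le3$, replacing $t\nabla_x$ by $Y_t$ in $N_{t,q}$ gives an equivalent norm.

**Lemma 1.** *Assume A1–A2. For $0<s\le2$, $0\le t\le1$ and $2\le q<\infty$:*

1. $\|\nabla_vP_sF\|_q+s\|\nabla_xP_sF\|_q\lesssim s^{-1/2}\|F\|_q$ *and* $\|P_s\nabla_v^*J\|_q\lesssim s^{-1/2}\|J\|_q$;
2. $\|\nabla_v^2P_sF\|_q+s\|\nabla_v\nabla_xP_sF\|_q\lesssim s^{-1}\|F\|_q$;
3. $\|\nabla_xP_sF\|_q\lesssim\|\nabla_xF\|_q+\|F\|_q$;
4. $N_{t+s,q}(P_s\nabla_v^*J)\lesssim s^{-1/2}N_{t,q}(J)$;
5. $\|\nabla_x\Pi P_sF\|_2\lesssim(t+s)^{-1}\big(\|F\|_2+\|Y_tF\|_2\big)$.

The proof is in Appendix A. Part 5 is the averaging estimate. It replaces the non-integrable singularity $s^{-3/2}$ of part 1 by $(t+s)^{-1}$. We also use Meyer's inequality [13, Section 1.5], whose constant does not depend on the dimension:
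$$\|\nabla_v^*J\|_q\lesssim\|J\|_q+\|\nabla_vJ\|_q.\tag{3}$$

### 3.2 The effect of discretization

For $0<t\le h$, let $k_t(z_0,z)$ be the transition density of (1) from a grid point. Define
$$K_t[F](z)=\frac1{\pi(z)}\int F(z_0,z)\,k_t(z_0,z)\,\pi(z_0)\,dz_0,\qquad\omega(z_0,z)=\nabla U(x)-\nabla U(x_0).$$
Write each time as $\tau=kh+t(\tau)$ with $t(\tau)\in(0,h]$. Then $f_\tau=K_{t(\tau)}[f_{kh}]$, where $f_{kh}$ is evaluated at $z_0$.

The drift in (1) exceeds that of the diffusion by $\omega$. Thus $\partial_\tau f_\tau=\mathsf Lf_\tau+\nabla_v^*J_\tau$, where $J_\tau=K_{t(\tau)}[f_{kh}\,\omega]$. Duhamel's formula gives
$$f_\tau=P_Tf_{\tau-T}+\int_0^TP_s\nabla_v^*J_{\tau-s}\,ds.\tag{4}$$

A heuristic explains the exponents. The mean update has Jacobian determinant proportional to $\det(I+\eta H)$, with $\eta\approx h^2/2$. Each step therefore imprints a pattern of size $h^2\Delta U$ on the density. The noise erases only features finer than $h^{3/2}$ in $x$, and on that scale the Hessian can oscillate by $h^{3\alpha/2}$. The resulting error in $\nabla\ln f$ is $h^{2+3\alpha/2-3/2}$ per coordinate, and its square is $h^{1+3\alpha}$. Averaging over $v$ blurs the pattern on the larger scale $h$, which leaves an error of only $h^2/h=h$.

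*Remark.* The analysis in [12] differentiates $J_\tau/f_\tau$. The identity used for this (Lemma 10 of the arXiv version) does not hold for general laws. For quadratic $U$ and a nearly deterministic previous iterate, the position derivative is close to $H$, whereas the identity makes it $O(h^2)$. We do not use it.

## 4 Convergence of the Underdamped Langevin Algorithm

**Theorem 1.** *There are universal constants $c_0,C>0$ with the following property. Assume A1–A2 and*
$$\kappa dh^2\ell^3\le c_0,\qquad kh\ge C\kappa\big(\ell+\ln(1+R_0)\big).\tag{5}$$

*(a) The position marginal satisfies $\mathcal I(p^x_{kh})\le C\,dh^2(\kappa+\ell^2)$.*

*(b) If A3 holds, then*
$$\mathcal L[p_{kh}]\le C\,dh^2\big(\kappa+M^2\Lambda_\alpha^2\big),\qquad\Lambda_\alpha=\int_h^1s^{3(\alpha-1)/2}\,ds.$$

The quantity $h^2\Lambda_\alpha^2$ has order $h^{1+3\alpha}$ for $\alpha<1/3$, order $h^2\ell^2$ for $\alpha=1/3$, and order $h^2$ for $\alpha>1/3$.

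For $\epsilon\le1$, part (a) gives accuracy $\epsilon$ in $\widetilde O(\kappa^{3/2}\sqrt{d/\epsilon})$ steps. Part (b) gives $\mathcal L\le\epsilon$ in
$$\widetilde O\Big(\kappa^{3/2}\sqrt{d/\epsilon}+\kappa\,(M^2d/\epsilon)^{1/\min\{1+3\alpha,\,2\}}\Big)\quad\text{steps}.$$

Part (b) also improves the dependence on the constants when the Hessian is $L_H$-Lipschitz. In that case $|H(x)-H(y)|\le\min\{\sqrt d,L_H|x-y|\}$, so A3 holds with $\alpha=1/3$ and $M=L_H^{1/3}$. The prefactor of $\sqrt{d/\epsilon}$ is then $\kappa^{3/2}+\kappa L_H^{1/3}$ up to logarithms, compared with $\kappa^2\max\{1,L_H\}$ in [12].

The rest of this section proves Theorem 1. We assume A1–A2 and the first inequality in (5), so $h$ and $\delta\ell$ are small. Call a time *late* if it exceeds $C\kappa(\ell+\ln(1+R_0))$. Each argument looks back by at most $O(\kappa\ell)$, so we may enlarge $C$ finitely many times.

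### 4.1 Discretization error

The first lemma bounds the source term in (4). It is proved in Appendix B.

**Lemma 2.** *Let $0<t\le h$, $2\le q\le256$ and $F=F(z_0)$.*

1. $\|K_t[F\omega]\|_q\lesssim\delta\|F\|_{2q}$ *and* $N_{t,q}(K_t[F\omega])\lesssim\delta N_{h,2q}(F)$.
2. $\|\nabla_vY_tK_t[F\omega]\|_2\lesssim\delta\big(N_{h,4}(F)+N_{h,4}(\nabla_vF)\big)$.
3. *Under A3, for each $\sigma\ge h^{3/2}$ there is a vector field $j(z)$, independent of $F$, such that*
$$N_{t,4}(j)\lesssim\delta,\qquad\|\nabla_xj\|_4+\|\nabla_v\nabla_xj\|_4\lesssim\delta M\sigma^{\alpha-1},$$
$$N_{t,2}\big(K_t[F(\omega-j)]\big)\lesssim\delta\big(M\sigma^\alpha+\sqrt h\big)N_{h,4}(F).$$

The second lemma handles the burn-in and reduces Fisher information to a Sobolev norm. It is proved in Appendix C.

**Lemma 3.** *At late times, $\|f_\tau\|_{512}\lesssim1$ and $\|f_\tau-1\|_2^2\lesssim\kappa\delta^2$. At late grid times, $\|\nabla f_\tau\|_{256}\lesssim h^{-5/2}$ and*
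$$\mathcal I(p_\tau)\lesssim\|\nabla f_\tau\|_2^2+\delta^2,\qquad\mathcal I(p_\tau^x)\lesssim\|\nabla_x\Pi f_\tau\|_2^2+\delta^2.$$

We next split the density into a smooth part and a small part created by recent errors.

**Proposition 4.** *At late grid times, $N_{h,8}(f_\tau)\lesssim1$. At every late time, $\|\nabla_v^*J_\tau\|_4\lesssim\delta$, and for each $r\in[h,2]$ there is a decomposition $f_\tau=f^\flat+f^\sharp$ with*
$$N_{t(\tau),4}(f^\sharp)\lesssim\delta\sqrt r,\qquad\sum_{i=0}^2\|\nabla_v^if^\flat\|_4\lesssim1,\qquad\|\nabla_xf^\flat\|_4+\|\nabla_v\nabla_xf^\flat\|_4\lesssim1+\frac\delta r.$$

*Proof.* Let $\tau$ be a late grid time and $2\le q\le128$. Use (4) with $T=1$.

For $s\ge h$, write $P_s=P_{s/2}P_{s/2}$. Lemmas 1(1), 2(1) and 3 give $N_{h,q}(P_s\nabla_v^*J_{\tau-s})\lesssim\delta/s$. For $s<h$ we have $t(\tau-s)=h-s$, so Lemmas 1(4) and 2(1) bound the same norm by $s^{-1/2}\delta N_{h,2q}(f_{\tau-h})$. Since $\delta\ell\lesssim1$,
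$$N_{h,q}(f_\tau)\lesssim1+\sqrt h\,N_{h,2q}(f_{\tau-h}).$$
Start from $N_{h,256}\lesssim h^{-5/2}$ and apply this five times to obtain $N_{h,8}(f_\tau)\lesssim1$. Lemma 2(1) and (3) then give, at all late times,
$$N_{t(\tau),4}(J_\tau)+\|\nabla_v^*J_\tau\|_4\lesssim\delta.$$

Now define
$$f^\sharp=\int_0^rP_u\nabla_v^*J_{\tau-u}\,du,\qquad f^\flat=P_2f_{\tau-2}+\int_r^2P_u\nabla_v^*J_{\tau-u}\,du.$$
Because $t(\tau-u)+u\ge t(\tau)$, Lemma 1(4) gives the bound on $f^\sharp$.

For $f^\flat$, use Lemma 1(1–2). The integrand and its first two $v$-derivatives have norm $\lesssim\delta/u$, which integrates to $O(\delta\ell)$. Its $\nabla_x$ and $\nabla_v\nabla_x$ derivatives have norm $\lesssim\delta/u^2$, which integrates to $O(\delta/r)$. The term $P_2f_{\tau-2}$ contributes $O(1)$. ∎

### 4.2 Convergence of the position marginal

Fix a late grid time $\tau$ and use (4) with $T=1$. The first term satisfies
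$$\|\nabla P_1f_{\tau-1}\|_2\lesssim\|f_{\tau-1}-1\|_2\lesssim\sqrt\kappa\,\delta.\tag{6}$$
For $s\in(0,1)$, write $\tau-s=kh+t$ with $t\in(0,h]$, and set $r=s+t$. Then $r$ is a positive multiple of $h$, so $\max\{s,h\}\le r\le s+h$. Consequently
$$\int_0^1\frac{ds}{\sqrt{rs}}\lesssim\ell,\qquad\int_0^1\frac{\sqrt h\,ds}{r\sqrt s}\lesssim1,\qquad\int_0^1\frac{r^{3\alpha/2}\,ds}{r\sqrt s}\lesssim\Lambda_\alpha.\tag{7}$$
By Lemma 1(4), every vector field $J$ satisfies
$$\|\nabla_xP_s\nabla_v^*J\|_2\lesssim\frac{N_{t,2}(J)}{r\sqrt s}.\tag{8}$$

Apply Proposition 4 to $f_{kh}$ at scale $r$. Then $J_{\tau-s}=J^\flat+J^\sharp$, where $J^\flat=K_t[f^\flat\omega]$ and $J^\sharp=K_t[f^\sharp\omega]$.

Lemma 2(1) gives $N_{t,2}(J^\sharp)\lesssim\delta^2\sqrt r$. By (8),
$$\|\nabla_x\Pi P_s\nabla_v^*J^\sharp\|_2\lesssim\delta^2/\sqrt{rs}.$$

Since $r\ge h$, we have $N_{h,4}(f^\flat)+N_{h,4}(\nabla_vf^\flat)\lesssim1$. Use the identity $Y_t\nabla_v^*J=\nabla_v^*Y_tJ+J$, together with Lemma 1(5), (3) and Lemma 2(1–2). This gives
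$$\|\nabla_x\Pi P_s\nabla_v^*J^\flat\|_2\lesssim\frac{N_{t,2}(J^\flat)+\|\nabla_vY_tJ^\flat\|_2}{r}\lesssim\frac\delta r\le\frac{\delta}{\sqrt{rs}}.$$
Integrating in $s$ and using (6)–(7), we obtain $\|\nabla_x\Pi f_\tau\|_2\lesssim\delta(\sqrt\kappa+\ell)$. Lemma 3 now proves part (a).

### 4.3 Convergence of the Lyapunov functional

Keep the same notation. The velocity gradient is bounded directly:
$$\|\nabla_vf_\tau\|_2\lesssim\sqrt\kappa\,\delta+\int_0^1s^{-1/2}\delta\,ds\lesssim\sqrt\kappa\,\delta.$$

For the position gradient, take $j$ from Lemma 2(3) with $\sigma=r^{3/2}$. This time apply Proposition 4 to $f_{\tau-s}=K_t[f_{kh}]$. Then
$$J_{\tau-s}=\underbrace{K_t[f_{kh}(\omega-j)]+jf^\sharp}_{J^{(1)}}+\underbrace{jf^\flat}_{J^{(2)}}.$$
Lemma 2(3) and the product rule give
$$N_{t,2}(J^{(1)})\lesssim\delta\big(Mr^{3\alpha/2}+\sqrt h+\delta\sqrt r\big).$$
Lemma 1(3), (3) and the product rule give
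$$\|\nabla_xP_s\nabla_v^*J^{(2)}\|_2\lesssim\sum_{i,i'\in\{0,1\}}\|\nabla_v^i\nabla_x^{i'}(jf^\flat)\|_2\lesssim\delta\Big(Mr^{3(\alpha-1)/2}+1+\frac\delta r\Big).$$
Apply (8) to $J^{(1)}$, and use $s\le r$ in the last display. We find
$$\|\nabla_xP_s\nabla_v^*J_{\tau-s}\|_2\lesssim\delta\left(\frac{Mr^{3\alpha/2}+\sqrt h}{r\sqrt s}+\frac\delta{\sqrt{rs}}+1\right).$$
By (6), (7) and $\delta\ell\lesssim1$, it follows that $\|\nabla_xf_\tau\|_2\lesssim\delta(\sqrt\kappa+M\Lambda_\alpha)$. Lemma 3 and (2) prove part (b). ∎

## 5 Lower Bounds

The lower bounds hold for product targets $U(x)=\sum_iu(x_i)$ with $u'(0)=0$ and $\frac18\le u''\le\frac38$. These are strongly log-concave and satisfy A1–A2 with $\kappa=4$.

**Theorem 2.** *Let $0\le\alpha<1/3$ and let $h$ be sufficiently small, depending only on $\alpha$. Each statement below holds for a suitable target of this form, in every dimension and for every initial law.*

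*(a) A3 holds with $M=1$, and there is $\gamma_\alpha>0$, depending only on $\alpha$, such that for all $k\ge0$,*
$$\mathcal L[p_{kh}]+\mathcal L[p_{(k+1)h}]\ge\gamma_\alpha\,d\,h^{1+3\alpha}.$$
*If $\alpha>0$, the target does not depend on $h$.*

*(b) The target is Gaussian and $\liminf_{k\to\infty}\mathcal I(p^x_{kh})\gtrsim dh^2$.*

*(c) Every iterate $k\ge1$ of the overdamped algorithm $x\mapsto x-h\nabla U(x)+\mathcal N(0,2hI)$ has Fisher information $\gtrsim dh/\ell$.*

From the standard initialization, both algorithms need $k\gtrsim1/h$ steps before these errors fall below a small multiple of $d$. Together with Theorem 2, this gives the lower bounds in the table. This claim and parts (b)–(c) are proved in Appendix D.

Part (a) follows from a one-dimensional inequality, also proved there. It shows that two consecutive iterates cannot both be accurate if the Hessian has a large Fourier coefficient at frequency $h^{-3/2}$.

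**Lemma 5.** *Let $d=1$, let $h$ be small, and let $p,p^+$ be the laws of consecutive iterates of (1). For $h^{-3/2}\le\mu\le2h^{-3/2}$,*
$$\sqrt h\,\big|\mathbb E_\pi[u''(x)e^{i\mu x}]\big|\lesssim\sqrt{\mathcal I(p)+\mathcal I(p^+)}+h.$$

*Proof of Theorem 2(a).* For $\alpha>0$, take
$$u''(x)=\tfrac14+b\sum_{n\ge0}2^{-n\alpha}\cos(2^nx),$$
and let $\mu$ be a power of two in the range of Lemma 5. The series is $\alpha$-Hölder. Choose $b=b(\alpha)>0$ so small that $b\sum_n2^{-n\alpha}\le\frac18$ and $u''$ has Hölder constant at most one. For $\alpha=0$, take $u''=\frac14+b\cos(\mu x)$ with $b=\frac18$ and $\mu=h^{-3/2}$. In both cases A3 holds with $M=1$, since $\sum_i|x_i-y_i|^{2\alpha}\le d^{1-\alpha}|x-y|^{2\alpha}$.

Integration by parts gives $|\mathbb E_\pi e^{i\xi x}|\le\mathbb E_\pi|u'|/|\xi|\le1/|\xi|$. All frequencies in $u''e^{i\mu x}$ except the resonant one have modulus at least $\mu/2$. Hence
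$$\mathbb E_\pi[u''e^{i\mu x}]=\tfrac b2\mu^{-\alpha}+O(1/\mu).$$
Since $\alpha<1/3$, Lemma 5 gives $\mathcal I(p)+\mathcal I(p^+)\gtrsim b^2h^{1+3\alpha}$ for small $h$.

In dimension $d$, each pair $(x_i,v_i)$ follows the one-dimensional algorithm. By Jensen's inequality, Fisher information relative to a product measure is at least the sum of the marginal Fisher informations. Summing over $i$ and using (2) completes the proof. ∎

The example for $\alpha=0$ has $L_H\asymp h^{-3/2}$. It therefore also shows that the power $2/3$ in the bias term $dh^2\ell^2L_H^{2/3}$ from Theorem 1 cannot be lowered.

## 6 Discussion

The Lipschitz Hessian assumption in [12] can be weakened to Hölder exponent $1/3$, and no further, as long as the criterion is $\mathcal L$. It can be dropped entirely for the Fisher information of the sample. In that criterion, momentum gives a provable quadratic speedup over the overdamped algorithm at constant step size.

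Our lower bounds concern these two algorithms, and are not oracle lower bounds. Proximal samplers achieve a better dependence on $\epsilon$ [17, 7]. We have not determined whether the logarithms in Theorem 1 or its dependence on $\kappa$ are necessary.

The obstruction in Lemma 5 comes from a Jacobian determinant that varies with position. The usual splitting schemes have constant Jacobian determinant, so their threshold may be below $1/3$. Determining it remains open.

## Appendix A. Estimates for the Continuous Process

**Regularity.** It suffices to prove Theorem 1 when $f_0\in C_c^\infty$ and $U$ is smooth with bounded derivatives of every order at least two. Indeed, convolving $U$ with a narrow Gaussian preserves A2–A3 and changes $U$ and $\nabla U$ by uniformly small amounts. By the Holley–Stroock principle it changes $\kappa$ by a factor $1+o(1)$. We also approximate $f_0$ in $L^2(\pi)$. For fixed $k$ the laws converge weakly, and KL divergence and Fisher information are lower semicontinuous.

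Conditions A1–A2 imply that $U$ grows quadratically. After this reduction, $\pi$ and $p_\tau$ are Schwartz functions, and our operators preserve the class of $F$ for which $F\pi$ is Schwartz. This justifies the differentiations below.

Linear $L^q$ estimates extend to tensor-valued functions with dimension-free constants. To see this, contract the extra indices with an independent Gaussian tensor and use the equivalence of Gaussian moments.

We also use $\|\nabla U\|_q\lesssim\sqrt d$. This follows from integration by parts, which gives $\mathbb E_\pi|\nabla U|^q\le\frac12(d+q-2)\,\mathbb E_\pi|\nabla U|^{q-2}$.

**Gradient and Harnack inequalities.** We use the following estimates from the method of [9]. For $0<s\le2$,
$$|\nabla_vP_sF|+s|\nabla_xP_sF|\le C_q\,s^{-1/2}(P_s|F|^q)^{1/q}\qquad(q>1),\tag{9}$$
$$(P_1F(z))^q\le e^{C_1|z-z'|^2}P_1F^q(z')\qquad(F\ge0,\ q\ge2).\tag{10}$$
The constants are dimension-free for the following reason. Perturb the starting point by $(\zeta_x,\zeta_v)$, and add to the position path the cubic $\phi$ that matches this perturbation and has $\phi(s)=\phi'(s)=0$. By A2, this shifts the Brownian motion by an adapted drift of modulus at most $|\phi''|+|\phi'|+|\phi|$. The energy of this drift is $O(|\zeta_x|^2/s^3+|\zeta_v|^2/s)$. Girsanov's theorem and Hölder's inequality give (10), and their infinitesimal versions give (9).

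**Proof of Lemma 1.** Integrating (9) gives the first bound in part 1 for all $q>1$. The second follows by duality, since $P_s^*$ is $P_s$ conjugated by $v\mapsto-v$.

The commutators are $[\nabla_x,\mathsf L]=H\nabla_v$ and $[\nabla_v,\mathsf L]=-\nabla_x-2\nabla_v$. Since $a_t'=1-2a_t$, they imply
$$\nabla_xP_sF=P_s\nabla_xF+\int_0^sP_{s-u}(H\nabla_vP_uF)\,du,$$
$$Y_{t+s}P_sF=c_sP_sY_tF+\int_0^sc_{s-u}a_{t+u}P_{s-u}(H\nabla_vP_uF)\,du.\tag{11}$$
By part 1, both integrals have norm $\lesssim\|F\|_q$. So do their $v$-gradients, because $\int_0^s(s-u)^{-1/2}u^{-1/2}du$ is constant. This proves part 3. It also gives
$$\|\nabla_v\nabla_xP_sF\|_q\lesssim s^{-1/2}\|\nabla_xF\|_q+\|F\|_q,\qquad\|\nabla_vY_sP_sF\|_q\lesssim s^{-1/2}\|\nabla_vF\|_q+\|F\|_q.$$
Replace $F$ by $P_sF$, apply part 1, and use $\nabla_v=Y_s-a_s\nabla_x$. This proves part 2.

For part 4, put $F=\nabla_v^*J$. By (3), $\|F\|_q\lesssim N_{t,q}(J)$, so part 1 controls $P_sF$ and $\nabla_vP_sF$. Also $Y_tF=\nabla_v^*Y_tJ+J$, where $\nabla_v^*$ contracts the vector index of $J$. Part 1 and (11) then give $\|Y_{t+s}P_sF\|_q\lesssim s^{-1/2}N_{t,q}(J)$.

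For part 5, Gaussian integration by parts gives
$$a_{t+s}\nabla_x\Pi P_sF=\Pi Y_{t+s}P_sF-\Pi(v\,P_sF).$$
The first term is controlled by (11). The second has norm at most $\|F\|_2$ by Bessel's inequality. ∎

## Appendix B. Discretization Error

**Change of measure.** Let $\mathbb P$ be the law of the diffusion on $[0,T]$ started from $f\pi$, and put $R=\ln\|f\|_2$. Let $\mathbb Q$ be the stationary law, corresponding to $f=1$. By Girsanov's theorem, the law of (1) with the same initialization is $\mathcal E\,\mathbb P$, where
$$\mathcal E=\exp\Big(\tfrac12\int_0^T\omega_u\cdot dB_u-\tfrac18\int_0^T|\omega_u|^2du\Big),\qquad\omega_u=\nabla U(X_u)-\nabla U(X_{h\lfloor u/h\rfloor}).$$
We claim that
$$\ln\mathbb E_{\mathbb P}\mathcal E^m\le4m^2Th^2(R+d)\qquad\text{if }|m|\ge1\text{ and }m^2Th^2\le\tfrac18.\tag{12}$$

Put $W=T^{-1}\int_0^T|V_u|^2du$. By A2, $\int_0^T|\omega_u|^2du\le h^2TW/4$. Cauchy–Schwarz and the exponential supermartingale give
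$$\mathbb E_{\mathbb P}\mathcal E^m\le\big(\mathbb E_{\mathbb P}e^{m^2Th^2W}\big)^{1/2}.$$
Jensen's inequality gives $\mathbb E_{\mathbb Q}e^{W/4}\le2^{d/2}$. Hence $\mathbb E_{\mathbb P}e^{W/8}\le e^{R+d/4}$ by Cauchy–Schwarz. Another use of Jensen's inequality proves (12).

**Differentiating one step.** Write $a=a_t$, $c=c_t$ and $H_0=H(x_0)$. For functions of $(z_0,z)$, let $\|\cdot\|_m$ denote the norm at $(Z_0,Z_t)$ under $\mathbb Q$. Taking $T=t$ above, we have $K_t[G](Z_t)=\mathbb E_{\mathbb Q}[\mathcal EG\mid Z_t]$. Therefore
$$\|K_t[G]\|_q\le\|\mathcal EG\|_q,\tag{13}$$
and $\|\mathcal E\|_m\lesssim1$ for each exponent that we use.

Put $y=v-v_0+2(x-x_0)$. For the force-free process, $y=2B_t$. Applying Girsanov's formula to the constant force $\nabla U(x_0)$ gives
$$\frac{\pi(z_0)k_t(z_0,z)}{\pi(z)}=\check k_t(z,z_0)\,e^\Phi,\qquad\Phi=U(x)-U(x_0)-\tfrac14\nabla U(x_0)\cdot y-\tfrac t8|\nabla U(x_0)|^2.$$
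Here $\check k_t$ is the time-reversed force-free kernel. It is Gaussian in $z_0$, with mean $(x-av,\,cv)$ and a covariance independent of $z$. Under the integral, $\nabla_v$ and $Y_t$ therefore act as
$$D_v=\nabla_v-a\nabla_{x_0}+c\nabla_{v_0},\qquad D_Y=\nabla_v+a\nabla_x+c\nabla_{v_0}.$$
Set $\beta=\frac14(y+t\nabla U(x_0))$. Using $1-c=2a$, we compute $D_v\Phi=aH_0\beta$ and $D_Y\Phi=a\omega$. Thus
$$\nabla_vK_t[G]=K_t[D_vG+aH_0\beta\otimes G],\qquad Y_tK_t[G]=K_t[D_YG+a\omega\otimes G].\tag{14}$$
We also record
$$D_v\omega=aH_0,\qquad D_Y\omega=aH(x),\qquad D_Y\beta=aI,\qquad D_YH_0=0.$$
Under $\mathbb Q$, integrating the equation of the diffusion gives
$$\|\omega\|_m\lesssim\delta,\qquad\|\beta\|_m\lesssim\sqrt{hd},\qquad\|x-av-x_0\|_m\lesssim h^{3/2}\sqrt d.\tag{15}$$
In particular, the weights $aH_0\beta$ and $a\omega$ in (14) have bounded moments.

**Proof of Lemma 2.** By (13), (14) and Hölder's inequality, for $F=F(z_0)$ and $g=g(z_0,z)$,
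$$N_{t,q}(K_t[Fg])\lesssim N_{h,2q}(F)\big(\|g\|_{6q}+\|D_vg\|_{6q}+\|D_Yg\|_{6q}\big).\tag{16}$$
Since $a|H|\le\delta$, taking $g=\omega$ in (16) and $G=F\omega$ in (13) proves part 1.

For part 2, we have $\nabla_vK_t[F\omega]=K_t[G]$ with
$$G=(c\nabla_vF-a\nabla_xF)\otimes\omega+aFH_0+aFH_0\beta\otimes\omega.$$
Apply the second identity in (14). The operator $D_Y$ acts on functions of $z_0$ as $c\nabla_{v_0}$, so it never differentiates $H_0$. Every resulting term is a product of:

- one of $F$, $\nabla_vF$, $a\nabla_xF$, $\nabla_v^2F$, $a\nabla_v\nabla_xF$;
- one of $\omega$, $aH_0$, $aH(x)$, $a^2H_0$, each with moments $O(\delta)$;
- at most two further factors with bounded moments.

Hölder's inequality and (13) prove part 2.

For part 3, let $U_\sigma(x)=\mathbb EU(x+\sigma\xi)$ with $\xi\sim\mathcal N(0,I)$, and let $H_\sigma=\nabla^2U_\sigma$. We have $\nabla H_\sigma(x)=\sigma^{-1}\mathbb E[\xi\otimes(H(x+\sigma\xi)-H(x))]$. Condition A3 and Bessel's inequality therefore give
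$$|H-H_\sigma|\le M\sqrt d\,\sigma^\alpha,\qquad|\nabla H_\sigma|\le M\sqrt d\,\sigma^{\alpha-1}.\tag{17}$$
Define
$$j(z)=\nabla U_\sigma(x)-\nabla U_\sigma(x-av)=\int_0^aH_\sigma(x-uv)\,v\,du.$$
The bound $N_{t,4}(j)\lesssim\delta$ follows from A2.

We need one estimate for tensor fields $A$ on $\mathbb R^d$:
$$\|A(x-uv)\,v\|_m\lesssim\sup|A|\qquad(0\le u\le h).\tag{18}$$
To prove it, substitute $x'=x-uv$. This introduces the weight $e^{U(x')-U(x'+uv)}$. By A2,
$$2U(x')-2U(x'+uv)\le U(x')-U(x'+2uv)+\tfrac12u^2|v|^2.$$
The squared weight thus has $\pi$-mean at most $(1-u^2)^{-d/2}\lesssim1$. Cauchy–Schwarz and Gaussian moment bounds for $A(x')v$ prove (18).

Now $\nabla_xj=\int_0^a\nabla H_\sigma(x-uv)\,v\,du$ and $\nabla_v\nabla_xj=a\nabla H_\sigma(x-av)$. By (17)–(18), both have norm $\lesssim\delta M\sigma^{\alpha-1}$. Finally,
$$\omega-j=\nabla U(x-av)-\nabla U(x_0)+\int_0^a(H-H_\sigma)(x-uv)\,v\,du,$$
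$$D_v(\omega-j)=a\big(H(x_0)-H_\sigma(x-av)\big),\qquad D_Y(\omega-j)=a(H-H_\sigma)(x).$$
By A2, A3, (15), (17), (18) and $\sigma\ge h^{3/2}$, all three have $L^{12}$ norm $\lesssim\delta(M\sigma^\alpha+\sqrt h)$. Inequality (16) with $q=2$ finishes the proof. ∎

## Appendix C. Burn-in and Passage to Fisher Information

We prove Lemma 3.

**Hypercontractivity.** Deriving hypercontractivity from a Harnack inequality is a known technique [3, 16]. By tensorization, $\pi$ satisfies A1 with the same $\kappa$. Theorem 2.1 of [3] then states that, for bounded measurable $g$,
$$\|e^{Q_tg}\|_{1+t/(2\kappa)}\le\|e^g\|_1,\qquad Q_tg(z)=\inf_{z'}\Big\{g(z')+\frac{|z-z'|^2}{2t}\Big\}.$$
Inequality (10) says that $q\ln P_1F\le Q_{1/(2C_1)}\ln P_1F^q$. Hence, for $q\ge2$,
$$\|P_1F\|_{q(1+1/(4C_1\kappa))}\le\|F\|_q,$$
first for $F$ bounded above and away from zero, and then by approximation. Iterating, we obtain a grid time $T_0\asymp\kappa$ such that $\|P_TF\|_{1023}\le\|F\|_2$ for $T\ge T_0$.

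**Moments of the density.** Start $\mathbb P$ from $p_\tau$, where $\tau$ is a grid time. Put $R_\tau=\ln\|f_\tau\|_2$ and $g=P_Tf_\tau$, with $T_0\le T\le2T_0$. Then $f_{\tau+T}=g\,\mathbb E_{\mathbb P}[\mathcal E\mid Z_T]$. By Cauchy–Schwarz,
$$\|f_{\tau+T}\|_q^q\le\|g\|_{2q-1}^{q-1/2}\big(\mathbb E_{\mathbb P}\mathcal E^{2q}\big)^{1/2}.$$
For $q\in\{2,512\}$, hypercontractivity and (12) yield
$$\ln\|f_{\tau+T}\|_q\le\Big(1-\frac1{2q}\Big)R_\tau+8qTh^2(R_\tau+d).\tag{19}$$
Taking $q=2$ and $c_0$ small gives $R_{\tau+T_0}\le\frac78R_\tau+O(\kappa\delta^2)$. Iterate this, and then apply (19) once with $q=512$. At every late time we obtain $\ln\|f_\tau\|_{512}\lesssim\kappa\delta^2$. Since $\|f_\tau-1\|_2^2=e^{2R_\tau}-1$, the first two claims follow.

**A crude gradient bound.** At a grid time, $Z_\tau$ is a function of the preceding iterate plus an independent Gaussian $\xi$ with covariance $\Sigma_h\succeq\Omega(h^3)I$. Thus $\nabla\ln p_\tau=-\mathbb E[\Sigma_h^{-1}\xi\mid Z_\tau]$. At late times, Cauchy–Schwarz also gives $\|\nabla\ln\pi\|_{L^m(p_\tau)}\lesssim\sqrt d$. Hence $w=\nabla\ln f_\tau$ satisfies
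$$\|w\|_{L^m(p_\tau)}\lesssim\sqrt d\,h^{-3/2}\le h^{-5/2}.\tag{20}$$
We have $\|\nabla f_\tau\|_q^q=\mathbb E_{p_\tau}[f_\tau^{q-1}|w|^q]$. Cauchy–Schwarz with $q=256$ proves the third claim.

**The region of small density.** Let $\tau$ be a late grid time. Start $\mathbb P$ at an earlier late grid time $\tau-T$, with $T\asymp\kappa\ell$, and note that $R_{\tau-T}\le1$.

Along the diffusion, $\ln\|\cdot\|_2$ contracts by a factor $3/4$ every $T_0$ units of time. This follows from hypercontractivity and the inequality $\|g\|_2^2\le\|g\|_3^{3/2}$ for probability densities. We can therefore choose $T$ so that $\|P_Tf_{\tau-T}-1\|_2\le h^{10}$.

By (5), we may apply (12) with $m=-25\ell$, and it gives $\mathbb E_{\mathbb P}\mathcal E^m\le e$. Markov's inequality then gives $\mathbb P(\mathcal E<2/3)\le h^{10}$.

Let $A$ be either $\{f_\tau\le\frac12\}$ or $\{\Pi f_\tau\le\frac12\}$. In both cases $p_\tau(A)\le\frac12\pi(A)$. Thus
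$$\pi(A)\le\mathbb P(Z_T\in A)+h^{10}\le\tfrac32p_\tau(A)+2h^{10}\le\tfrac34\pi(A)+2h^{10},$$
and $p_\tau(A)\le4h^{10}$. Splitting the Fisher integral at $A$ and using (20), we get
$$\mathcal I(p_\tau)\le2\|\nabla f_\tau\|_2^2+\|w\|_{L^4(p_\tau)}^2\,p_\tau(A)^{1/2}\lesssim\|\nabla f_\tau\|_2^2+dh^2.$$
The same argument applies to $\Pi f_\tau$. Its logarithmic gradient is the conditional expectation of $\nabla_x\ln f_\tau$ given $x$, so it also satisfies (20). ∎

## Appendix D. Proofs of the Lower Bounds

We work with one coordinate. Suppose that a law $p$ has $\mathcal I(p)\le\varepsilon^2\le1$. It has finite second moments by A1. Integration by parts gives
$$\big|\mathbb E_p[\partial_x\Psi-u'\Psi]\big|\le\varepsilon\|\Psi\|_{L^2(p)}\tag{21}$$
for $C^1$ functions $\Psi$ that, with their gradients, grow at most linearly. Taking $\Psi=u'$ shows that $\|u'\|_{L^2(p)}\le2$.

With $a=a_h$, $c=c_h$ and $b_h=(h-a)/2$, one step of (1) is
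$$x^+=x+av-b_hu'(x)+2\int_0^ha_{h-s}\,dB_s,\qquad v^+=cv-au'(x)+2\int_0^hc_{h-s}\,dB_s.$$

**Proof of Lemma 5.** Put $\varepsilon^2=\mathcal I(p)+\mathcal I(p^+)$. We may assume that $\varepsilon\le1$. Eliminating $v$ gives
$$x^+-\frac acv^+=x+\eta u'(x)+\int_0^h(1-e^{2s})\,dB_s,\qquad\eta=\frac{a^2}c-b_h=\frac{h^2}2+O(h^3).$$
The stochastic integral has variance $\frac43h^3+O(h^4)$. Define
$$\varphi=e^{i\mu(x-av/c)},\qquad\psi=e^{i\mu(x+\eta u'(x))}.$$
For small $h$, it follows that
$$|\mathbb E_{p^+}\varphi|\ge e^{-3}\,|\mathbb E_p\psi|.\tag{22}$$

We have $\partial_x\psi=i\mu(1+\eta u'')\psi$. Taking $\Psi=u'\psi$ in (21) gives $|\mathbb E_p[u'\psi]|\lesssim\mu^{-1}+\eta\lesssim h^{3/2}$. Taking $\Psi=\psi$ then gives
$$\mu\,\big|\mathbb E_p\psi+\eta\,\mathbb E_p[u''\psi]\big|\lesssim\varepsilon+h^{3/2}.$$
The same two steps, with $\partial_x\varphi=i\mu\varphi$, give $\mu|\mathbb E_{p^+}\varphi|\lesssim\varepsilon+h^{3/2}$. Since $\mu\eta\asymp\sqrt h$, (22) now implies
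$$\sqrt h\,|\mathbb E_p[u''\psi]|\lesssim\varepsilon+h^{3/2}.$$
Finally, $|\psi-e^{i\mu x}|\le\mu\eta|u'|$, and A1 with Pinsker's inequality gives $\|p-\pi\|_{L^1}\lesssim\varepsilon$. Hence
$$\big|\mathbb E_p[u''\psi]-\mathbb E_\pi[u''e^{i\mu x}]\big|\lesssim\sqrt h+\varepsilon.$$
The last two displays prove the lemma. ∎

**Proof of Theorem 2(b).** Take $u''=\frac14$, so the target covariance in phase space is $\Sigma=\operatorname{diag}(4,1)$. The mean update is a matrix $A_h=I+hA+O(h^2)$. The matrix $A$ is stable and satisfies $A\Sigma+\Sigma A^\top=-\operatorname{diag}(0,4)$. The noise covariance $\Sigma_h$ has $xx$, $xv$ and $vv$ entries $O(h^3)$, $2a^2$ and $1-c^2$. Direct substitution gives
$$A_h\Sigma A_h^\top+\Sigma_h-\Sigma=h^2\operatorname{diag}(0,\tfrac14)+O(h^3).$$
The chain therefore converges to a centered Gaussian with covariance $(1+h/16)\Sigma+O(h^2)$. Its position marginal has Fisher information of order $h^2$. Lower semicontinuity and summation over coordinates prove the claim. ∎

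**Proof of Theorem 2(c).** Take $u'(x)=x/4+\sin(\mu x)/(8\mu)$ with $\mu^2=2\ell/h$. Each coordinate of an iterate has the form $x=y+\sqrt{2h}\,\xi$, where $\xi$ is a standard Gaussian independent of $y$.

Suppose that its Fisher information is $\varepsilon^2\le1$. Then $\mathbb E|y|\le\mathbb E|x|\lesssim1$. Since $e^{-h\mu^2}\le h^2$, the expectations of $e^{i\mu x}$, $e^{2i\mu x}$ and $xe^{i\mu x}$ are all $O(h^2)$. Taking $\Psi=\sin(\mu x)$ in (21) gives
$$\varepsilon\ge\frac1{16\mu}-O(\mu h^2)\ge\frac1{32\mu}$$
for small $h$. Summing over coordinates proves the claim. ∎

**The number of steps.** For all these targets, the Cramér–Rao inequality shows that each position coordinate has variance at least $8/3$. The standard initialization has position variance $2$. For $kh\le1$, each position coordinate of either algorithm moves by $O(\sqrt{kh})$ in $L^2$. Its standard deviation thus stays below $3/2$ while $kh$ is below a universal constant.

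During this period, the squared Wasserstein distance to $\pi^x$ is $\gtrsim d$. Talagrand's inequality $W_2^2\le4\kappa\,\mathrm{KL}$ [14] and A1 show that the KL divergence and the Fisher information are also $\gtrsim d$. ∎
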